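# Efficient Tubes for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $\nu$-Support Vector regression, knowledge about heteroscedastic noise can be built into the shape of the tube. We ask how much of the benefit of weighting the examples can be obtained in this way. The answer depends on the number $q$ of directions in which the centre of the tube may move away from the regression function. For $N$ features and Gaussian noise whose standard deviation varies by a factor $S$, the worst-case efficiency of the best tube, measured by generalized variance, is $S^{-\alpha(N-q)}$ up to logarithmic factors, where $\alpha(n)=2\lfloor n^2/4\rfloor/(n+2)$.

We also show that the best symmetric tube is governed by the variance of the noise rather than its standard deviation, and that $N+1$ tube parameters always suffice to remove the loss due to heteroscedasticity completely.

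## 1 Introduction

Support Vector (SV) regression fits a tube to the data and penalizes the examples outside it (Vapnik, 1995). Schölkopf, Smola, Williamson and Bartlett (1998) made the width of the tube a variable, controlled by a constant $\nu$. For noise whose level depends on the input, they also proposed to let the width vary from point to point.

We study this proposal for iid data from

$$y=\mathbf w_0\cdot\Phi(x)+\sigma(x)\xi,\qquad 1\le\sigma(x)\le S,$$

where $\xi$ is standard normal and independent of $x$, and $S\geq2$. The feature map $\Phi$ takes values in $\mathbf R^N$. It is bounded and almost surely nonzero, and its components are linearly independent. An offset counts as one feature. By a *problem* we mean a choice of $\Phi$, $\sigma$ and the distribution of $x$.

A *tube model* consists of bounded functions $\zeta_j,\zeta_j^*\ge0$ and constants $\nu_j$, for $j=1,\dots,p$. With $f=\mathbf w\cdot\Phi$, one minimizes

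$$\frac12\|\mathbf w\|^2+C\Big[\sum_j\nu_j\varepsilon_j+\frac1\ell\sum_{i=1}^\ell\Big(\big(y_i-f(x_i)-\textstyle\sum_j\varepsilon_j\zeta_j^*(x_i)\big)_++\big(f(x_i)-y_i-\sum_j\varepsilon_j\zeta_j(x_i)\big)_+\Big)\Big]\tag{1}$$

over $\mathbf w$ and $\varepsilon_j\ge0$. This covers both versions in section 5 of Schölkopf et al. (1998). In the *symmetric* version, used in their experiments, $\zeta_j=\zeta_j^*$. In the *untied* version, each coefficient acts on one edge only.

Throughout, $\ell\to\infty$ and $C/\sqrt\ell\to\infty$. Let $\Sigma/\ell$ be the asymptotic covariance of the estimate of $\mathbf w_0$. Weighted least squares has asymptotic covariance $J^{-1}/\ell$, where $J=E[\Phi\Phi^\top/\sigma^2]$. We define the *efficiency* of the model as

$$e=1/\det(J\Sigma).$$

For a location parameter and constant $\sigma$, the best tube is known (Smola et al., 1998; Schölkopf et al., 1998, section 4). It has radius $0.612\,\sigma$ and $\nu=0.54$. For varying $\sigma$, the usual remedy in statistics is to weight the loss (Newey and Powell, 1990; Koenker and Zhao, 1994). In (1), however, every example outside the tube pulls with the same force, however noisy it is. Can a tube then do the work of weights? Later work has made the tubes more flexible (e.g. Hao, 2010), but we know of none that determines their attainable efficiency.

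After computing $\Sigma$ (section 2), we find the best symmetric tube (section 3). We then show that a tube with a movable centre can imitate weights exactly (section 4). Our main result gives the worst-case efficiency for every amount of such freedom. The negative half is proved in section 5 and the matching construction in section 6.

## 2 The Efficiency of a Tube

Put $\vartheta=(\mathbf w,\boldsymbol\varepsilon)$, $\mathbf u^*=(\Phi,\boldsymbol\zeta^*)$ and $\mathbf u=(\Phi,-\boldsymbol\zeta)$. The upper and lower edges of the tube are $\vartheta\cdot\mathbf u^*$ and $\vartheta\cdot\mathbf u$. As $\vartheta$ ranges over $\mathbf R^{N+p}$, these pairs of functions form the *edge space*.

**Definition 1** *A model is **regular** if its edge space has dimension $N+p$ and the expectation of the square bracket in (1) is minimized at a point $\vartheta_0=(\mathbf w_0,\boldsymbol\varepsilon^0)$ with all $\varepsilon_j^0>0$. Write the limiting edges as*

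$$\mathbf w_0\cdot\Phi(x)+\sigma(x)t^*(x),\qquad \mathbf w_0\cdot\Phi(x)-\sigma(x)t(x).$$

*The model is **centred** if $t=t^*$. The number $q$ of **shifts** of a centred model is $\dim\operatorname{span}\{\zeta_j^*-\zeta_j\}$. For any other model we set $q=p$.*

Thus $q\le p$, and a symmetric model has $q=0$ however large $p$ is. All models below are regular. They may be chosen with full knowledge of the problem.

Let $\varphi$ be the standard normal density. Let $\psi=1[\xi>t^*]-1[\xi<-t]$ record the position of an example relative to the limiting tube, and let $U=\xi\Phi/\sigma$ be the score for $\mathbf w$. Define

$$\Psi=1[\xi>t^*]\mathbf u^*-1[\xi<-t]\mathbf u-(0,\boldsymbol\nu),\qquad \tilde H=E\Big[\frac{\varphi(t^*)\mathbf u^*\mathbf u^{*\top}+\varphi(t)\mathbf u\mathbf u^\top}{\sigma}\Big].$$

**Lemma 2** *For a regular model, the following hold.*

*(i) $E\Psi=0$, and $\sqrt\ell\,\tilde H(\hat\vartheta-\vartheta_0)=\ell^{-1/2}\sum_i\Psi_i+o_P(1)$.*

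*(ii) There is a space of functions of $(x,\psi)$, spanned by the components of $\psi\Phi$ and at most $q$ further functions, whose orthogonal projection $\Pi$ in $L_2$ satisfies*

$$\Sigma^{-1}\preceq E[(\Pi U)(\Pi U)^\top].$$

**Proof**

**Ad (i):** The loss of one example, including $\sum_j\nu_j\varepsilon_j$, is convex and Lipschitz. Its gradient at $\vartheta_0$ is almost surely $-\Psi$. By regularity, its expectation has gradient zero and positive definite Hessian $\tilde H$. Multiply (1) by $\ell/C$. Its increment from $\vartheta_0$ to $\vartheta_0+v/\sqrt\ell$ is then

$$\tfrac12v^\top\tilde Hv-v\cdot\ell^{-1/2}\textstyle\sum_i\Psi_i+o_P(1),$$

since the regularizer contributes $O(\sqrt\ell/C)$. When a convex function has such an expansion for each $v$, its minimizers are within $o_P(1)$ of the minimizer of the quadratic (Hjort and Pollard, 1993, Basic Corollary). The constraints $\varepsilon_j\ge0$ are inactive with probability tending to one.

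**Ad (ii):** Let $Y$ consist of the first $N$ components of $\tilde H^{-1}\Psi$, so that $\Sigma=E[YY^\top]$. The matrix $E[\Psi U^\top]$ consists of the first $N$ columns of $\tilde H$, hence $E[YU^\top]=I$. Thus $\Sigma^{-1}$ is the Gram matrix of the projection of $U$ onto the span of $Y$.

Projecting onto the span of $\Psi$ can only increase this matrix, which proves the claim with $q=p$. In a centred model, the $j$th tube component of $\Psi$ is $\psi(\zeta_j^*-\zeta_j)/2$ plus a function that is even in $\xi$. Since $U$ and $\psi$ are odd in $\xi$, the even functions can be discarded. ∎

For a centred model we write

$$\nu(x)=P(|\xi|>t(x)),\qquad a(x)=2\varphi(t(x)).$$

Here $\nu(x)$ is the local fraction of examples outside the tube. Note that $a/\nu=E[|\xi|\mid|\xi|>t]\ge\sqrt{2/\pi}$.

## 3 Asymptotically Optimal Symmetric Tubes

In a symmetric model $\tilde H$ is block diagonal, so

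$$\Sigma=H^{-1}VH^{-1},\qquad H=E[a\Phi\Phi^\top/\sigma],\qquad V=E[\nu\Phi\Phi^\top].\tag{2}$$

Only the limiting radius $\varepsilon(x)=\sigma(x)t(x)$ matters. Every positive bounded radius can be obtained with $p=1$, by taking $\zeta_1=\varepsilon$ and $\nu_1=E[\nu\varepsilon]$. Criteria of the form (2) also arise in the design of quantile regression experiments (Dette and Trampisch, 2012).

**Example 3 (The proportional tube)** *The obvious choice, made in Figure 5 of Schölkopf et al. (1998), is $\zeta=\sigma$. Then $t$ is constant, and (2) is a scalar multiple of the covariance of unweighted $L_1$ regression, which uses no knowledge of $\sigma$. Suppose that $\sigma$ is independent of $\Phi$, equals $1$ with probability $1/(S+1)$, and equals $S$ otherwise. Then*

$$e=\Big(\frac{a^2}{\nu}\cdot\frac{4S}{(S+1)^2}\Big)^N=O(S^{-N}).$$

**Proposition 4** *Among symmetric models, the following hold.*

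*(i) For every problem the efficiency attains its maximum, and a maximizing radius satisfies*

$$\varepsilon(x)=\sigma(x)^2\,\frac{\Phi(x)^\top V^{-1}\Phi(x)}{2\,\Phi(x)^\top H^{-1}\Phi(x)}.\tag{3}$$

*In particular, for $N=1$ the radius is proportional to the variance.*

*(ii) For $N=1$, the infimum of this maximum over all problems is $(2+o(1))/\ln S$ as $S\to\infty$.*

**Proof**

**Ad (i):** Write $a=A(\nu)$. Then $A'(\nu)=t$, so $A$ is strictly concave. The pairs of functions $(\nu,a)$ with $0\le\nu\le1$ and $0\le a\le A(\nu)$ form a convex, weakly compact subset of $L_2\times L_2$. On this set, $H$ and $V$ are linear and weakly continuous.

By Cauchy–Schwarz,

$$HV^{-1}H\preceq E[(a^2/\nu)\Phi\Phi^\top/\sigma^2],\qquad a^2/\nu\le E[\xi^2;|\xi|>t]\le\sqrt{3\nu}.$$

Hence $(\det H)^2/\det V$ extends continuously by zero to singular $V$, and its maximum is attained.

Differentiating $2\ln\det H-\ln\det V$ shows that a maximizer must maximize

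$$2a\,\Phi^\top H^{-1}\Phi/\sigma-\nu\,\Phi^\top V^{-1}\Phi$$

at almost every $x$. This gives $a=A(\nu)$ and (3). The right side of (3) is positive and bounded, so it is the radius of a regular model.

**Ad (ii):** We have $H^2/V=\max_{\lambda>0}(4\lambda H-4\lambda^2V)$. For fixed $\lambda$, the pointwise optimum is $t=\lambda\sigma$. The best efficiency is therefore

$$\max_{\lambda>0}\int\gamma(\lambda\sigma)\,d\tilde P,\qquad \gamma(t)=4t\,E(|\xi|-t)_+,\qquad d\tilde P=\frac{\Phi^2}{J\sigma^2}\,dP.\tag{4}$$

Now $\int_0^\infty\gamma(t)\,dt/t=2E\xi^2=2$. If $\ln\sigma$ is uniform on $[0,\ln S]$ under $\tilde P$, then (4) is at most $2/\ln S$. For arbitrary $\tilde P$, averaging over $\ln\lambda\in[-\ln S-K,K]$ shows that (4) is at least

$$\frac1{\ln S+2K}\int_{e^{-K}}^{e^K}\gamma(t)\,\frac{dt}t.$$

Take $K=\sqrt{\ln S}$. ∎

Averaging over thresholds also explains the logarithmic loss in quantized hypothesis testing (Pensia et al., 2024). We shall see that with two or more features the loss is no longer logarithmic.

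## 4 The Connection to Weighted Regression

Since the noise is symmetric, moving the centre of the tube away from $f$ may seem pointless. However, each tube coefficient adds an estimating equation, and the added equations can be combined with those for $\mathbf w$. For least squares, gaining efficiency from auxiliary variables is a classical idea (Rao, 1967; Cragg, 1983). The next lemma carries it out with a tube.

**Lemma 5** *Let the radius $\varepsilon(x)$ be bounded and bounded away from zero. Let $g$ be a bounded function with values in $\mathbf R^N$ such that $D=E[a\,g\Phi^\top/\sigma]$ is invertible. Put $q=N-\dim(\operatorname{span}g\cap\operatorname{span}\Phi)$. Then there is a regular centred model with this radius, $q$ shifts and $q+1$ parameters, for which*

$$\Sigma=D^{-1}E[\nu gg^\top]D^{-\top}.$$

**Proof** Let $P_g$ be the projection onto $\operatorname{span}g$ for the inner product $E[a\,hh'/\sigma]$. As $D$ is invertible, $P_g$ maps $\operatorname{span}\Phi$ bijectively onto $\operatorname{span}g$. Thus $\mathcal H=(I-P_g)\operatorname{span}\Phi$ has dimension $q$, is orthogonal to $g$, and meets $\operatorname{span}\Phi$ only in zero. Moreover, $\operatorname{span}g\subset\operatorname{span}\Phi+\mathcal H$.

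Take a basis $h_1,\dots,h_q$ of $\mathcal H$ and put $h_{q+1}=-\sum_{j\le q}h_j$. Scale these functions so that $|h_j|<\varepsilon$, and set

$$\zeta_j^*=\varepsilon+h_j,\qquad\zeta_j=\varepsilon-h_j,\qquad\nu_j=E[\nu\varepsilon].$$

The expected loss has gradient zero at $\mathbf w=\mathbf w_0$, $\varepsilon_j=1/(q+1)$. The edge space is spanned by $(\varepsilon,-\varepsilon)$ and the pairs $(h,h)$ with $h\in\operatorname{span}\Phi+\mathcal H$. Hence the model is regular and centred.

For each $k$, choose $b$ with $b\cdot\mathbf u^*=b\cdot\mathbf u=g_k$. Then $b\cdot\Psi=\psi g_k$, because the two sides differ by a constant and both have mean zero. For every $\vartheta$,

$$b^\top\tilde H\vartheta=E\Big[\frac a\sigma\,g_k\Big(\mathbf w\cdot\Phi+\sum_j\varepsilon_jh_j\Big)\Big]=(D\mathbf w)_k.$$

Lemma 2 (i) now gives $\sqrt\ell\,D(\hat{\mathbf w}-\mathbf w_0)=\ell^{-1/2}\sum_i\psi_ig(x_i)+o_P(1)$. ∎

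We need one fact about quantization. Over partitions of the line into at most three intervals, the maximum of $E[E(\xi\mid\text{interval})^2]$ is $\eta=0.8098\ldots$. It is attained only at the cut points $\pm t_0$, where $t_0=0.612\ldots$ (Cox, 1957; for uniqueness, Fleischer, 1964). At $t=t_0$ we have $a^2/\nu=\eta$ and $\nu\approx0.54$.

**Proposition 6** *Consider any problem, and let $d=\dim\operatorname{span}(\Phi,\Phi/\sigma)-N$, so that $d\le N$.*

*(i) Every regular model satisfies $\Sigma^{-1}\preceq\eta J$.*

*(ii) Equality is attained, and the least number of parameters that attains it is $d+1$.*

*(iii) If the input distribution has no atoms, untied models with at most $N+2$ positive functions per edge bring $\Sigma^{-1}$ arbitrarily close to $(2/\pi)J$.*

**Proof**

**Ad (i):** By Lemma 2 (ii), $\Sigma^{-1}$ is at most the Gram matrix of $E[U\mid x,\psi]$. This matrix is $E[\iota\,\Phi\Phi^\top/\sigma^2]$, where

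$$\iota(x)=E\big[E(\xi\mid x,\psi)^2\mid x\big]\le\eta.\tag{5}$$

**Ad (ii):** Apply Lemma 5 with $\varepsilon=t_0\sigma$ and $g=\Phi/\sigma$. Then $q=d$, $D=aJ$ and $\Sigma^{-1}=\eta J$.

Conversely, equality forces $t=t^*=t_0$. By the proof of Lemma 2, it also forces the components of $E[U\mid x,\psi]=(a/\nu)\psi\Phi/\sigma$ to lie in the span of $\Psi$. Comparing values inside, above and below the tube, we find that the edge space contains each pair $(\Phi_k/\sigma,\Phi_k/\sigma)$. It also contains each $(\Phi_k,\Phi_k)$, and $(\sigma,-\sigma)$. Hence $N+p\ge N+d+1$.

**Ad (iii):** Take a set $B$ of small probability $\delta$, and let $\varepsilon=\delta\sigma(1_B+\delta)$. The cosine in $L_2$ between $\varepsilon/\sigma$ and $\operatorname{span}(\Phi/\sigma)$ is $O(\sqrt\delta)$.

Construct the $h_j$ as in Lemma 5 for the $N+1$ features $\tilde\Phi=(\Phi,\varepsilon)$, with $g=a\tilde\Phi/(\nu\sigma)$. Use the functions $\varepsilon+h_j$ on each edge, with separate coefficients and with constants $E[\nu(\varepsilon+h_j)]/2$. This model is regular, and its centre ranges over $\operatorname{span}\tilde\Phi+\mathcal H$.

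By the same computation as in Lemma 5, the coefficients of $\tilde\Phi$ in the centre have inverse covariance $E[(a^2/\nu)\tilde\Phi\tilde\Phi^\top/\sigma^2]$. The matrix $\Sigma^{-1}$ is the Schur complement of its last diagonal entry. As $\delta\to0$, we have $a^2/\nu\to2/\pi$ uniformly, and the cosine tends to zero. ∎

Thus the proportional tube with $\nu(x)\approx0.54$ is optimal after all, provided its centre is free to move in $d$ suitable directions. The fitted displacement tends to zero, yet fixing it at zero can cost a factor of order $S^N$ (Example 3). This resembles the known cases in which estimating a nuisance parameter is better than knowing it (Henmi and Eguchi, 2004).

For a numerical instance, estimate a mean when one tenth of the examples have $\sigma=1$ and the rest have $\sigma=10$. The formulas above give efficiency $0.27$ for the best proportional tube, $0.74$ for the best symmetric tube, and $0.81$ with one shift.

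## 5 Tubes with a Limited Number of Shifts

Let $e(N,q,S)$ be the infimum, over all problems, of the supremum of the efficiency over regular models with at most $q$ shifts. From now on, $\lesssim$ denotes an inequality between numbers or symmetric matrices that holds up to a factor $K(\ln 2S)^K$, where $K$ depends only on $N$.

**Proposition 7 (Main result)** *Let $0\le q\le N$, and put*

$$\alpha(n)=\frac{2\lfloor n^2/4\rfloor}{n+2}.$$

*Then*

*(i) $e(N,q,S)\lesssim S^{-\alpha(N-q)}$;*

*(ii) $e(N,q,S)\gtrsim S^{-\alpha(N-q)}$, and centred models with at most $q+1$ parameters suffice.*

| $N-q$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\alpha(N-q)$ | 0 | 0 | 1/2 | 4/5 | 4/3 | 12/7 | 9/4 |

**Table 1** Exponent of the worst-case loss. Symmetric tubes correspond to $q=0$.

For large $n$, $\alpha(n)=n/2-1+O(1/n)$. The best symmetric tube thus roughly halves the exponent $N$ of Example 3, and each shift removes about another $1/2$. We prove (i) here and (ii) in the next section.

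**Proof of (i)** Put $n=N-q$. For $n\le1$ the claim follows from $e\le1$. Otherwise let

$$k=\lfloor n/2\rfloor,\qquad m=n-k,\qquad r=\frac{2k}{n+2}<1,\qquad\beta=S^{r-2},$$

so that $\alpha(n)=rm$.

We use $\Phi(x)=x$ and two kinds of examples. With probability $\beta$ an example is *quiet*: $x$ is uniform on $\{0\}^k\times[-1,1]^{N-k}$ and $\sigma=1$. Otherwise it is *noisy*: $x$ is uniform on $[-1,1]^N$ and $\sigma=S$. Then

$$\det J\gtrsim S^{-2k}\beta^{N-k}.\tag{6}$$

The noisy examples are needed for the first $k$ coordinates, but they disturb the others.

Fix a model. Put $\nu(x)=E[\psi^2\mid x]$ and $F=E[\nu;\text{noisy}]$. Let $v_1\le\dots\le v_N$ be the eigenvalues of $E[\nu xx^\top;\text{noisy}]$. We claim that

$$v_1\cdots v_l\gtrsim F^{l+2}.\tag{7}$$

To see this, project the measure $\nu\,1[\text{noisy}]\,dP$ onto the first $l$ eigenvectors. The image has mass $F$ and density $\lesssim1$. By Markov's inequality, half of its mass lies in the ellipsoid $\sum_iu_i^2/v_i\le2l/F$. This ellipsoid has volume $\lesssim(v_1\cdots v_l/F^l)^{1/2}$, which gives (7).

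Now split the score as $U=U_{\rm n}+U_{\rm q}$ according to the kind of example. Let $Q_{\rm n}$ and $Q_{\rm q}$ be the Gram matrices of $\Pi U_{\rm n}$ and $\Pi U_{\rm q}$. Lemma 2 gives $\Sigma^{-1}\preceq2Q_{\rm n}+2Q_{\rm q}$.

To bound $Q_{\rm n}$, consider $\iota$ from (5). The two outer intervals contribute at most $E[\xi^2\psi^2\mid x]$. If $\nu\le1/2$, so does the middle one, by $E\xi=0$ and Cauchy–Schwarz. If $\nu>1/2$, then $\iota\le2\nu$. Truncating $\xi^2$ at $10\ln S$ gives $\iota\lesssim\nu+S^{-2}$ in both cases. Hence

$$Q_{\rm n}\lesssim\bar FS^{-2}I,\qquad\bar F=\max(F,S^{-2}).$$

The matrix $Q_{\rm q}$ has rank at most $N-k$ and norm $\lesssim\beta$. It is the sum of $H_{\rm q}V^{-1}H_{\rm q}$ and a matrix of rank at most $q$, where $V=E[\nu xx^\top]$ and $H_{\rm q}=E[\psi xU_{\rm q}^\top]$. Since $\|H_{\rm q}\|\lesssim\beta$, Weyl's inequality shows that the $(q+i)$th largest eigenvalue of $Q_{\rm q}$ is $\lesssim\beta^2/v_i$.

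Combining these bounds with (6), expanding the product, and using (7), we obtain

$$
\begin{aligned}
e&\lesssim\bar F^k\prod_{i=1}^m\big(\bar FS^{-r}+\min(1,\beta/v_i)\big)\\
&\lesssim\max_{0\le l\le m}\bar F^{\,n-l}S^{-r(m-l)}\min(1,\beta^l/F^{l+2}).
\end{aligned}
$$

If $F<S^{-2}$, this is $\lesssim S^{-2k}\le S^{-\alpha(n)}$. Otherwise $\bar F=F$, and the $l$th term is largest at $F=1$ or at $F=\beta^{l/(l+2)}$.

At $F=1$ the term is at most $S^{-rm}$, because $\beta\le S^{-r}$. At the other point it equals $S^{-\omega(l)}$, where

$$\omega(l)=(2-r)\frac{l(n-l)}{l+2}+r(m-l).$$

Since $l(n-l)/(l+2)=n+2-l-2(n+2)/(l+2)$, the function $\omega$ is concave. Finally, $\omega(0)=\omega(m)=\alpha(n)$. ∎

## 6 Construction of Efficient Tubes

Widening the tube at $x$ acts much like discarding a fraction of the examples there. The task is therefore to choose examples on which the unweighted estimate is efficient. We keep the noisy examples only near a few lines through the origin, so that they carry information in some directions without disturbing the others.

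The first lemma shows that most such neighbourhoods contain enough mass.

**Lemma 8** *Let $\mu$ be a finite measure on the unit sphere of $\mathbf R^n$, $n\le N$, with second moment matrix $B$. Let $M\succeq S^{-2}I$, $\Lambda\ge1$ and $\delta,b\in(0,1)$. Put*

$$T(u)=\{v:\|v-u\|\le\delta,\ vv^\top\preceq300(M+uu^\top)\}.$$

*Then the set of $u$ satisfying*

$$uu^\top\preceq\Lambda B\quad\text{and}\quad\mu(T(u))<b\sqrt{\frac{\det(M+uu^\top)}{\det(M+B)}}$$

*has measure $\lesssim b\Lambda^{n/2}\delta^{-n}$.*

**Proof** Use the norm $|v|^2=v^\top M^{-1}v$ and its associated volume. The square root in the statement is $R(u)/\Delta$, where

$$R(u)=\sqrt{1+|u|^2}\le2S,\qquad\Delta=\sqrt{\det(M+B)/\det M}.$$

Divide the points with $uu^\top\preceq\Lambda B$ into $O(\ln2S)$ classes of the form $R\le R(u)<2R$.

For $u$ in such a class, the set $\{\lambda u+v:\frac12\le\lambda\le1,\ |v|\le1\}$ has volume $\gtrsim R$. All these sets lie in one ellipsoid of volume $\lesssim\Lambda^{n/2}\Delta$. A maximal disjoint family of them therefore has $\lesssim\Lambda^{n/2}\Delta/R$ members.

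Assign each $u$ to a member that meets its own set. Two points $u,u'$ with the same assignment satisfy $u'=\lambda u+v$ with $|\lambda|\le4$ and $|v|\le12$. Subdivide further into cells of Euclidean diameter at most $\delta$. The class then has $\lesssim\Lambda^{n/2}\delta^{-n}\Delta/R$ cells, and the cell of $u$ lies in $T(u)$. Each exceptional point belongs to a cell of mass less than $2bR/\Delta$. Summing over cells and classes proves the claim. ∎

**Lemma 9 (Selection)** *Let $z(x)\in\mathbf R^n$, $1\le n\le N$, satisfy $E[zz^\top]=I$. Let the level $\lambda(x)\in[1,S]$ be a power of two. Then there is a function $s(x)\in[0,1]$ with*

$$\frac{\det(I+E[s\lambda^2zz^\top])}{(\det E[s\lambda zz^\top])^2}\lesssim S^{\alpha(n)}.\tag{8}$$

**Proof** Write $\alpha=\alpha(n)$ and $G(\theta)=E[\min(\lambda/\theta,1)zz^\top]$.

**Step 1: merging the low levels.** Choose a power of two $\theta\in[1,S]$ maximizing $\theta^\alpha\det G(\theta)$, and write $G=G(\theta)$. Since $G(1)=I$, we have $\det G\ge\theta^{-\alpha}$. Set

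$$\lambda'=\max(\lambda/\theta,1),\qquad z'=\min(\lambda/\theta,1)^{1/2}G^{-1/2}z.$$

Then $E[z'z'^\top]=I$ and $\lambda zz^\top=\theta G^{1/2}(\lambda'z'z'^\top)G^{1/2}$. Also $\lambda\le\theta\lambda'$ and $I\preceq\theta^2G$. The ratio in (8) is therefore at most $\theta^\alpha$ times the ratio for $(z',\lambda')$.

The new function $G'$ satisfies $G'(\rho)=G^{-1/2}G(\theta\rho)G^{-1/2}$. Dropping the primes, it suffices to prove the bound $S_1^\alpha$, where $S_1=S/\theta$ bounds all levels, under the additional assumption

$$\det G(\rho)\le\rho^{-\alpha}\quad\text{for every level }\rho.\tag{9}$$

**Step 2: choosing levels and masses.** For each level $\rho$, push the measure $\|z\|^21[\lambda=\rho]\,dP$ to the unit sphere by $z\mapsto z/\|z\|$. These measures have total mass $n$, and their second moment matrices sum to $I$.

By the Cauchy–Binet formula, $\det(u_1,\dots,u_n)^2$ has integral $n!$ under the $n$-fold product of their sum. Hence there are levels $\lambda_1\le\dots\le\lambda_n$, with measures $\mu_i$ and second moment matrices $B_i$, such that

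$$\int\det(u_1,\dots,u_n)^2\,d\mu_1\cdots d\mu_n\gtrsim1.\tag{10}$$

For $0\le v\le\ln S_1$, let $m=m(v)$ be the number of $i$ with $\ln\lambda_i\le v$. Let $\kappa$ be $(2m-\alpha)/(m+2)$, truncated to $[0,1]$. Define

$$F_i=\exp\Big(-\int_0^{\ln\lambda_i}\kappa\,dv\Big),\qquad\tau_i=\lambda_i^2F_i,\qquad\Omega=\exp\int_0^{\ln S_1}(m-\alpha-2)_+\,dv.$$

We shall keep mass about $F_i$ from $\mu_i$. Both $\lambda_iF_i$ and $\tau_i$ are nondecreasing in $i$ and at least $1$, and $\tau_i\le S^2$.

We have $(n-m)\kappa+(m-\alpha-2)_+\le\alpha$. Without truncation, this is the inequality $2m(n-m)\le\alpha(n+2)$. For truncation at $1$ it is $n-2\le2\alpha$, and for truncation at $0$ it is trivial. Integrating gives

$$\Omega\Big/\prod_iF_i\le S_1^\alpha.\tag{11}$$

In the same three cases, $m(2-\kappa)-\alpha\le2\kappa+(m-\alpha-2)_+$. Integrating up to $\ln\lambda_i$ gives

$$\lambda_i^{-\alpha}\prod_{j<i}\frac{\tau_i}{\tau_j}\le\frac\Omega{F_i^2}.\tag{12}$$

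**Step 3: choosing directions.** Let $\mathcal C$ consist of $0$ and the numbers $2^{-j}$ with $0\le j\le\lceil2\log_2S\rceil$. For $c\in\mathcal C^n$, put

$$W(c)=I+\sum_j\tau_j(u_ju_j^\top+c_jB_j).$$

By (10), the tuples with $|\det(u_1,\dots,u_n)|\ge d_0$ have product measure $\gtrsim1$, for some $d_0\gtrsim1$. Put $\delta=d_0/(2n)$. We claim that one such tuple satisfies $u_iu_i^\top\lesssim B_i$ and, for all $i$ and $c$,

$$\mu_i(T_i(c))\gtrsim\sqrt{\frac{\det W(c)}{\det(W(c)+\tau_iB_i)}},\tag{13}$$

where

$$T_i(c)=\{v:\|v-u_i\|\le\delta,\ \tau_ivv^\top\preceq300\,W(c)\}.$$

Indeed, $\int u^\top B_i^+u\,d\mu_i\le n$, where $B_i^+$ is the pseudoinverse. So $u_iu_i^\top\preceq\Lambda B_i$ fails on a set of $\mu_i$-measure at most $n/\Lambda$.

For (13), apply Lemma 8 with $M=W(c)/\tau_i-u_iu_i^\top$. This matrix does not depend on $u_i$, so we can integrate the resulting bound over the other directions. There are $\lesssim1$ pairs $(i,c)$. Choosing first $\Lambda\lesssim1$ large enough and then $b\gtrsim1$ small enough leaves a tuple with all the required properties. Fix it.

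**Step 4: choosing $c$.** Let $W_i$ be $W(c)$ for $c_1=\dots=c_i=1$ and all other $c_j=0$. For $j\le i$,

$$\tau_jB_j\preceq\tau_i(\lambda_j/\lambda_i)B_j\preceq\tau_iG(\lambda_i).$$

Also $I\preceq\tau_iG(\lambda_i)$. It follows that

$$W_i\lesssim\tau_iG(\lambda_i)+\sum_{j>i}\tau_ju_ju_j^\top.$$

For $j>i$ we have $u_ju_j^\top\lesssim B_j\preceq G(\lambda_i)$. Adding the $j$th rank-one term thus multiplies the determinant by $\lesssim\tau_j/\tau_i$. By (9) and (12),

$$\det W_i\lesssim\lambda_i^{-\alpha}\tau_i^{\,i}\prod_{j>i}\tau_j\le\frac\Omega{F_i^2}\prod_j\tau_j.\tag{14}$$

Starting from $c=0$, raise $c_1$ through $\mathcal C$ to $1$, then $c_2$, and so on. Stop as soon as $\det W(c)\ge\Omega\prod_j\tau_j$, or when all $c_j=1$. Call the resulting matrix $W$.

Initially $\det W(0)\lesssim\prod_j\tau_j$, since $I\lesssim\sum_ju_ju_j^\top$. Each move multiplies the determinant by at most $2^n$. Therefore

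$$\det W\lesssim\Omega\prod_j\tau_j.\tag{15}$$

If $c_i=1$, then $\tau_iB_i\preceq W$, and the right side of (13) is at least $2^{-n/2}$. If $c_i<1$, then $W+\tau_iB_i\preceq2W_i$ and $\det W\ge\Omega\prod_j\tau_j$, so (14) applies. In both cases $\mu_i(T_i(c))\gtrsim F_i$.

**Step 5: the selection.** Let $s_i\le1$ be a constant multiple of the indicator of $\{\lambda=\lambda_i,\ z/\|z\|\in T_i(c)\}$, chosen so that $F_i\lesssim E[s_i\|z\|^2]\le F_i$. Put $s=n^{-1}\sum_is_i$. By the definition of $T_i(c)$,

$$I+E[s\lambda^2zz^\top]\lesssim W.$$

Any unit vectors $v_i\in T_i(c)$ satisfy $|\det(v_1,\dots,v_n)|\ge d_0-n\delta=d_0/2$. The Cauchy–Binet formula therefore gives

$$\det E[s\lambda zz^\top]\gtrsim\prod_i\lambda_iF_i.$$

By (15) and (11), the ratio in (8) is $\lesssim\Omega/\prod_iF_i\le S_1^\alpha$. ∎

It remains to spend the $q$ shifts. We use them on the directions that the quietest examples determine.

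**Proof of Proposition 7 (ii)** The case $q=N$ is Proposition 6. Let $n=N-q\ge1$. After a linear change of features, $J=I$. Put $z=\Phi/\sigma$, and round $\sigma$ down to a power of two $\lambda$.

If $q\ge1$, continuity gives a level $\theta$ and a number $c\in[0,1]$ such that the $q$th largest eigenvalue of

$$\Gamma=E[\chi zz^\top],\qquad\chi=1[\lambda<\theta]+c\,1[\lambda=\theta],$$

equals $1/2$. If $q=0$, take $\theta=1$ and $\chi=0$. Write $z=(z_1,z_2)$ in an eigenbasis of $\Gamma$, with $z_1$ corresponding to the $q$ largest eigenvalues. Then

$$\tfrac12I\preceq E[z_2z_2^\top;\lambda\ge\theta]\preceq I.$$

Normalize $z_21[\lambda\ge\theta]$ by this matrix and apply Lemma 9, with levels $\max(\lambda/\theta,1)$. Increase the resulting $s$ to $1$ on $\{\lambda\le\theta\}$, and to at least $S^{-2}$ everywhere. Consider

$$H_2=E[s(\sigma/\theta)z_2z_2^\top],\qquad V_2=E[s(\sigma/\theta)^2z_2z_2^\top].$$

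The increase of $s$ enlarges $H_2$ and adds at most $5I$ to $V_2$. Hence (8) yields

$$\det V_2\lesssim S^{\alpha(n)}(\det H_2)^2.$$

Choose the radius so that $\nu(x)=s(x)/2$. It is bounded and bounded away from zero. Apply Lemma 5 with

$$g=\big(\chi z_1,\ (\sigma/\theta)z_2\big).$$

The last $n$ components of $g$ are linearly independent elements of $\operatorname{span}\Phi$, so at most $q$ shifts are needed.

On the support of $\chi$, the function $a$ is an absolute constant. Since $\Gamma$ is diagonal, $D=E[a\,gz^\top]$ is block triangular. Its diagonal blocks are $\gtrsim I$ and $\gtrsim H_2$, so $\det D\gtrsim\det H_2$. The diagonal blocks of $E[\nu gg^\top]$ are at most $I$ and $V_2$, so Fischer's inequality gives $\det E[\nu gg^\top]\le\det V_2$. Therefore

$$e=\frac{(\det D)^2}{\det E[\nu gg^\top]}\gtrsim S^{-\alpha(n)}.$$

∎

## 7 Discussion

A tube can use knowledge of the noise in two ways. Its width decides which examples can become Support Vectors. With one feature, this loses only a logarithmic factor against weighting. With more features, the worst-case loss is a power of $S$, however rich the family of symmetric tubes. Its centre, when free to move, changes the estimating equations, and $N$ shifts restore the $81\%$ efficiency of the homoscedastic case in every direction.

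Proposition 6 also identifies when the plain proportional tube attains this bound. It does so exactly when the span of the features is closed under division by $\sigma$, for instance when each feature is supported on a region of constant noise.

The results have three limitations. First, they concern Gaussian noise with a known profile. The obstruction in section 5 thus differs from that of Compton and Schramm (2026), who study convex M-estimators that do not know which examples are quiet. Second, the model is regular and stays fixed as $\ell\to\infty$. We give no finite-sample bounds, and have not optimized the logarithmic factors in Proposition 7. Third, the feature space is finite-dimensional and the regularizer is asymptotically negligible. For kernels of infinite rank the tube also affects the bias, and the best tube in that setting remains to be found.
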